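# NEURON REQUIREMENTS FOR NEAR-BAYES CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This report bounds the number of first-layer threshold neurons that a layered network needs in order to come within $\varepsilon$ of the Bayes error for $K$ classes in $R^d$. The later layers are unrestricted. For log-concave class densities, $O(Kd^2/\varepsilon)$ neurons always suffice. For $d\ge3$ and $\varepsilon$ below an absolute constant, this bound is best possible to within a factor of order $\sqrt{\min\{d,\log(d/\varepsilon)\}}$. The same two bounds, without the factor $K$, hold for approximating a convex body in volume by a Boolean combination of half-spaces. For small fixed $\varepsilon$, and up to logarithmic factors, the worst case requirement is $Kd$ for Gaussian classes ($d\ge2$) and $K$ for Gaussian classes with a common covariance matrix.

## INTRODUCTION

A layered network of threshold neurons examines its input only once. The first layer reports on which side of each of its hyperplanes the pattern lies, and all later computation uses these bits alone. No amount of depth can distinguish two patterns that the first layer has confused. The size of that layer is therefore a basic cost of a classification problem.

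Alltop (Reference 1) studied this cost for exact separation. He showed that $N$ points in general position in $R^d$ may require about $N/d$ hyperplanes, and that $K=d+2$ disjoint convex sets may require all $K(K-1)/2$. He closed by naming as more interesting the requirements that arise from assumptions on the class distributions. We take up that question in the following form.

**The statistical model.**

- Class $i$, $1\le i\le K$, has prior probability $p_i$ and density $f_i$ on $R^d$.
- The first layer may be chosen with full knowledge of the $p_i$ and $f_i$.
- The later layers may compute any function of the first-layer outputs.
- The error probability must exceed the Bayes error by at most $\varepsilon$.

Table 1 gives our bounds on the number of first-layer neurons in the worst case over each of three families of densities. The lower bounds assume that $\varepsilon$ is below an absolute constant.

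TABLE 1. First-Layer Requirements, up to Absolute Constants.

| Class densities | Lower bound | Upper bound |
|---|---|---|
| Log-concave, $d\ge3$ | $Kd^2\big/\big(\varepsilon\sqrt{\min\{d,\log(d/\varepsilon)\}}\big)$ | $Kd^2/\varepsilon$ |
| Gaussian, $d\ge2$ | $Kd$ | $Kd\log(K/\varepsilon)\sqrt{\log(d/\varepsilon)}\,/\varepsilon$ |
| Gaussian, common covariance | $K$ | $K\log^4(K/\varepsilon)/\varepsilon$ |

The first row is the main result. In all three rows the cost is linear or nearly linear in the number of classes, although the Bayes rule may involve a boundary for every pair. The cost is also polynomial in the dimension. The first row shows, however, that it can be almost quadratic in $d$, even for two classes that are uniform on nested convex bodies.

Earlier results on the first layer concern other criteria.

- Van den Berg (Reference 2) constructs convex sets whose exact separation requires one hyperplane per pair.
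- References 3 and 4 treat the separation of finite point sets that are random or well separated.
- Papageorgiou et al. (Reference 5) treat Gaussian class centers drawn at random, for which logarithmically many hyperplanes suffice in high dimension.
- Kong et al. (Reference 6) bound the uniform approximation error of deep threshold networks below in terms of the first-layer width, by restricting the network to line segments.

Segments are also used in Lemma 3 below, where they give $d^{3/2}/\varepsilon$. To approach $d^2/\varepsilon$ we combine the count of cells in an arrangement with a product of random polytopes. The use of random polytopes to obtain large surface area is due to Nazarov (Reference 7). Reference 8 uses it to bound approximation by intersections of half-spaces under Gaussian measure.

Section 2 fixes notation. Section 3 treats log-concave classes, and Section 4 treats Gaussian classes. Section 5 contains two results on convex sets. The longest proof is in the Appendix.

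## NOTATION

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Logarithms are natural. We write $|x|$ for Euclidean norm and $|A|$ for volume or cardinality. The standard normal density and distribution function are $\varphi$ and $\Phi$. Null sets are ignored. Throughout, $K\ge2$, $0<\varepsilon\le1/4$, and
$$L(d,\varepsilon)=\min\{d,\log(d/\varepsilon)\}.$$

A *problem* consists of priors $p_i>0$ and densities $f_i$. Put $g_i=p_if_i$. The *Bayes class* of $x$ is an index maximizing $g_i(x)$. If a classifier outputs $j(x)$, its *regret* at $x$ is $\max_ig_i(x)-g_{j(x)}(x)$. The integral of the regret is the amount by which its error probability exceeds the Bayes error.

The *cells* of a finite set $\mathcal H$ of hyperplanes are the components of $R^d-\bigcup\mathcal H$. A layered threshold network with first layer $\mathcal H$ is constant on cells. Conversely, every classifier that is constant on cells is realized by adding a layer of AND neurons and a layer of OR neurons.

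DEFINITION 1. $\mathrm{Exc}(\mathcal H)$ is the least integrated regret of a classifier that is constant on the cells of $\mathcal H$. The *requirement* of a problem is the least $|\mathcal H|$ for which $\mathrm{Exc}(\mathcal H)\le\varepsilon$.

DEFINITION 2. $\Lambda_{\rm lc}(d,K,\varepsilon)$ is the supremum of the requirement over problems in $R^d$ with at most $K$ log-concave densities. $\Lambda_{\rm g}$ is the corresponding supremum for Gaussian densities, and $\Lambda_{\rm cov}$ for Gaussian densities with a common covariance matrix.

A density is *isotropic* if it has mean zero and identity covariance. Every log-concave density becomes isotropic after an affine change of coordinates. We use four standard facts.

FACT 1 (Reference 1). For $\lambda\ge m$, a set of $\lambda$ hyperplanes in $R^m$ has at most $\sum_{i\le m}\binom\lambda i\le(e\lambda/m)^m$ cells.

FACT 2 (Reference 9). Marginals and convolutions of log-concave densities are log-concave. A log-concave density on the line with variance $\sigma^2$ is at most $1/\sigma$, and it has mass at least $1/e$ on each side of its mean.

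FACT 3 (Maurey and Pisier, Reference 10). For a standard Gaussian vector $G$ and a smooth function $F$,
$$E|F(G)-EF(G)|\le\sqrt{\pi/2}\;E|\nabla F(G)|.$$

FACT 4 (Efron–Stein and McDiarmid, Reference 11). Let $Z$ be a function of $N$ independent variables that changes by at most $\gamma$ when one variable is changed. Then $\mathrm{Var}\,Z\le N\gamma^2$, and $P(Z\le EZ-s)\le\exp(-2s^2/(N\gamma^2))$ for $s>0$.

## HYPERPLANES AND LOG-CONCAVE CLASSES

The upper bound assigns to each class a randomly rotated grid that becomes coarser away from the class mean. We begin with a weighted bound on the gradient. Unweighted smoothing estimates of the same strength are known from work of Eldan and Klartag (see Reference 12).

LEMMA 1. Let $f=e^{-V}$ be a smooth, positive, isotropic log-concave density on $R^d$ such that $|\nabla f|$ has finite moments of all orders. Then
$$\int|\nabla f(x)|\,(1+|x|^2/d)\,dx\le96d .$$

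PROOF. Let $x_0$ minimize $V$. Convexity gives $V(x)-V(x_0)\le\nabla V(x)\cdot(x-x_0)$, and the right side has mean $d$ under $f$, by integration by parts. Hence the convex set $\{V\le V(x_0)+10d\}$ has mass at least $0.9$.

By Fact 2, a half-space whose boundary passes within $1/4$ of the origin has mass at most $1-1/e+1/4<0.9$. The convex set must therefore contain every $z$ with $|z|\le1/4$. For such $z$ and all $x$,
$$\nabla V(x)\cdot(z-x)\le V(z)-V(x)\le10d .$$
Maximizing over $z$ gives $|\nabla V(x)|\le4\,\nabla V(x)\cdot x+40d$.

Put $\omega=1+|x|^2/d$. Then $\int\omega f=2$ and
$$\int\omega\,(\nabla V\cdot x)f=\int f\,\mathrm{div}(\omega x)=2d+2 .$$
Since $|\nabla f|=|\nabla V|f$, the lemma follows.

LEMMA 2. Let $f$ be a log-concave density on $R^d$, and let $N\ge2$ be an integer. There are at most $2dN$ hyperplanes, and a function $\bar f$ constant on their cells, such that $\int|f-\bar f|\le Cd/N$.

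PROOF. Assume that $f$ is isotropic. Let $u_1,\dots,u_d$ be a uniformly random orthonormal basis. Use the hyperplanes
$$u_k\cdot x=\pm\frac{l}{N-l},\qquad 1\le k\le d,\quad 0\le l\le N-1 .$$
A bounded interval between consecutive thresholds that contains $s$ has length at most $2(1+|s|)^2/N$.

Let $\bar f$ be the average of $f$ on each bounded cell, and zero on the other cells. By Chebyshev's inequality the unbounded cells have total mass at most $d/(N-1)^2$.

The map $f\mapsto\bar f$ is a contraction in $L^1$. If $X$ has density $f$, the density of $(X+\eta G)/\sqrt{1+\eta^2}$ satisfies the hypotheses of Lemma 1 and tends to $f$ in $L^1$ as $\eta\to0$. We may therefore assume those hypotheses.

A bounded cell is a box with sides $a_1,\dots,a_d$. Up to translation, a uniform point of the box is $\sum_ka_k\Phi(G_k)u_k$. Since $\Phi'\le1/\sqrt{2\pi}$, Fact 3 gives
$$\int_{\rm box}|f-\bar f|\le\frac12\int_{\rm box}\Big(\sum_ka_k^2(u_k\cdot\nabla f)^2\Big)^{1/2}.$$
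Summing over the boxes, we obtain
$$\int|f-\bar f|\le\frac1N\int\Big(\sum_k(1+|u_k\cdot x|)^4(u_k\cdot\nabla f)^2\Big)^{1/2}dx+\frac{d}{(N-1)^2}.$$

For a uniform unit vector $u$ and $p\le4$ we have $E(u\cdot x)^{2p}\le C|x|^{2p}/d^p$. The Cauchy–Schwarz inequality then gives
$$E\big[(1+|u\cdot x|)^4(u\cdot v)^2\big]\le C(1+|x|^2/d)^2|v|^2/d .$$
By Jensen's inequality and Lemma 1, the expectation of $\int|f-\bar f|$ is at most $Cd/N$. Some basis attains this bound.

THEOREM 1. For all $d\ge1$,
$$\Lambda_{\rm lc}(d,K,\varepsilon)\le CKd^2/\varepsilon .$$

PROOF. Apply Lemma 2 to every class, with $N=\lceil Cd/\varepsilon\rceil$, and take the union of the $K$ grids. Output an index maximizing $p_i\bar f_i(x)$. The regret is at most $\sum_ip_i|f_i(x)-\bar f_i(x)|$, and its integral is at most $\varepsilon$.

We turn to the lower bound. It rests on convex bodies that are hard to distinguish from a slight enlargement.

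DEFINITION 3. Let $Q\subset R^m$ be a convex body with the origin in its interior. Put $Q^+=(1+1/m)Q$, so that $2|Q|\le|Q^+|\le e|Q|$. Define
$$\xi(\mathcal H,Q)=\min_A\frac{|(A\triangle Q)\cap Q^+|}{|Q|},$$
where $A$ ranges over the unions of cells of $\mathcal H$. Taking $A$ empty shows that $\xi\le1$.

EXAMPLE 1. Let two equally likely classes be uniform on $Q$ and $Q^+$. The Bayes rule selects the first class on $Q$ and the second on $Q^+-Q$. At a point of $Q^+$, the opposite decision has regret at least $1/(2|Q^+|)$. Hence $\mathrm{Exc}(\mathcal H)\ge\xi(\mathcal H,Q)/6$.

LEMMA 3. Let $Q$ be the product of $n$ unit balls of $R^3$. If $|\mathcal H|\le\lambda$, then $\xi(\mathcal H,Q)\ge c\min\{1,n^{3/2}/\lambda\}$.

PROOF. Put $t=\min\{1/(3n),\sqrt n/(16\lambda)\}$. Choose a block $j$, a unit vector $u\in R^3$, and a number $r\in(0,t)$, independently and uniformly. Set $x_j=(1-r)u$ and $x'_j=(1+r)u$. For $i\ne j$, let the blocks $x_i=x'_i$ be independent and uniform in the ball of radius $1-t$.

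Then $x\in Q$ and $x'\in Q^+-Q$. Different values of $j$ give disjoint ranges for $x$, and likewise for $x'$. Both points therefore have density at most $C/(nt|Q|)$.

Let $\bar x$ be their midpoint. A hyperplane $a\cdot x=b$ with $|a|=1$ can separate the two points only if $|a\cdot\bar x-b|\le t|a_j|$. A coordinate of a uniform unit vector in $R^3$ is uniform on $[-1,1]$. Thus, given $j$, the variable $a\cdot\bar x$ is log-concave with variance at least $1/12$. By Fact 2, the probability of separation is at most
$$\frac{8t}{n}\sum_j|a_j|\le\frac{8t}{\sqrt n}.$$

With probability at least $1/2$, then, $x$ and $x'$ share a cell. In that event one of them lies in $(A\triangle Q)\cap Q^+$. The density bound gives $\xi\ge cnt$.

The next lemma gains almost a factor $\sqrt m$ over Lemma 3.

LEMMA 4. Random Polytope Lemma. There are absolute constants $0<c_0\le1\le C_0$ with the following property. Let $n,k,\lambda$ be positive integers and $m=nk$. Suppose that
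$$\lambda\ge15m^2/\sqrt k\qquad\text{and}\qquad k\ge C_0\log\lambda .$$
Then there is a convex body $Q\subset R^m$, with the origin in its interior, such that every set $\mathcal H$ of at most $\lambda$ hyperplanes satisfies
$$\xi(\mathcal H,Q)\ge\frac{c_0m^2}{\lambda\sqrt k}.$$

PROOF. See the Appendix.

LEMMA 5. Let $D\ge3$, and let $\varepsilon$ be below a suitable absolute constant. There are $m\le D$ and a convex body $Q\subset R^m$ such that $\xi(\mathcal H,Q)>\varepsilon$ whenever
$$|\mathcal H|\le\frac{cD^2}{\varepsilon\sqrt{L(D,\varepsilon)}}.$$

PROOF. Put $k=\lceil2C_0\log(D/\varepsilon)\rceil$. If $k>D$, then $L(D,\varepsilon)\ge cD$, and Lemma 3 with $n=\lfloor D/3\rfloor$ gives the result.

If $k\le D$, then $k\le CL(D,\varepsilon)$. Take $n=\lfloor D/k\rfloor$, so that $m=nk\ge D/2$, and take $\lambda=\lfloor c_0m^2/(2\varepsilon\sqrt k)\rfloor$. For small $\varepsilon$ we have $15m^2/\sqrt k\le\lambda\le(D/\varepsilon)^2$. Lemma 4 applies and gives $\xi\ge2\varepsilon$.

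It remains to pass from two classes to $K$. Placing copies of a hard problem far apart is not enough, because one hyperplane can pass through $d$ of them. We also stretch the copies in different directions.

LEMMA 6. Suppose a two-class problem in $R^m$ has $\mathrm{Exc}(\mathcal H)\ge\beta>0$ whenever $|\mathcal H|\le\lambda$. Let $d\ge2m$ and $r\ge1$. Then there is a problem in $R^d$ with $2r$ classes that has $\mathrm{Exc}(\mathcal H)\ge\beta/16$ whenever $|\mathcal H|\le r\lambda/2$. If the given densities are uniform on convex bodies, or are Gaussian, the new densities may be taken of the same kind.

PROOF. Let $y$ be a pattern of the given problem, and let $R_0$ be its Bayes error. Independently of $y$ and its class, let $(v,z)\in R^m\times R^{d-2m}$ have mean zero and covariance $T^2I$. Take $(v,z)$ uniform on a cube or Gaussian, as appropriate. Copy $l$, $1\le l\le r$, has total prior $1/r$, its own two labels, and patterns
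$$x=(y+lv,\ v,\ z)+\tau_l .$$

On copy $l$, a hyperplane with normal $(a,a',a'')$ has an equation
$$a\cdot y+(a'+la)\cdot v+a''\cdot z=b_l .$$
If $a=0$, it gives no information about $y$ once $(v,z)$ is known. Otherwise normalize so that $|a|=1$. At most one $l$ satisfies $|a'+la|<1/2$. If there is one, *assign* the hyperplane to that copy. At least half of the copies are assigned at most $\lambda$ hyperplanes. Fix such a copy.

Choose $\rho$ so that $P(|y|>\rho)\le\beta/2$. By Fact 2, a hyperplane not assigned to this copy cuts the ball $|y|\le\rho$ with probability at most $4\rho/T$ over $(v,z)$. Choose $T$ so large that, with probability at least $1/2$, none of them does.

For such $(v,z)$, the classifier agrees on the ball with a classifier that uses only the assigned hyperplanes. Its conditional error is then at least $R_0+\beta/2$. For every copy and every $(v,z)$, the conditional error is at least $R_0$. The total error is therefore at least $R_0+\beta/8$, whatever the translations $\tau_l$.

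Finally, choose the $\tau_l$ so far apart that the Bayes error is at most $R_0+\beta/16$.

THEOREM 2. There is an absolute constant $\varepsilon_0>0$ such that, for $d\ge3$ and $\varepsilon\le\varepsilon_0$,
$$\frac{cKd^2}{\varepsilon\sqrt{L(d,\varepsilon)}}\le\Lambda_{\rm lc}(d,K,\varepsilon)\le\frac{CKd^2}{\varepsilon}.$$
The lower bound holds for classes that are uniform on convex bodies.

PROOF. The upper bound is Theorem 1. Put $r=\lfloor K/2\rfloor$.

For $d\ge6$, apply Lemma 5 with $D=\lfloor d/2\rfloor$ and with $100\varepsilon$ in place of $\varepsilon$. Example 1 gives a two-class problem with $\beta=100\varepsilon/6$. Lemma 6 completes this case, since $\beta/16>\varepsilon$.

For $3\le d\le5$, use $D=3$ and append $d-m$ independent uniform coordinates. Fixing these coordinates shows that the two-class bound, say $\lambda$, is unchanged. Place $r$ disjoint copies at points in general position, so far apart that no hyperplane meets more than $d$ copies. If $|\mathcal H|\le r\lambda/(2d)$, at least half of the copies are met by at most $\lambda$ hyperplanes. Then $\mathrm{Exc}(\mathcal H)\ge\beta/2>\varepsilon$.

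REMARKS. For each fixed $d\ge3$, Theorem 2 gives the exact order $K/\varepsilon$.

The nearly quadratic dependence on $d$ is a cost of fixing the hyperplanes in advance. Binary search locates a pattern in the grids of Theorem 1 with only $O(Kd\log(d/\varepsilon))$ adaptively chosen hyperplanes.

## GAUSSIAN CLASSES

For Gaussian classes we estimate the log-likelihood ratios $\ell_{ij}=\log(g_i/g_j)$ instead of the individual densities. Given estimates $T_{ij}=-T_{ji}$ and a tolerance $\eta$, we use the following rule.

DECISION RULE. Among the classes under consideration, output any $j$ for which $T_{jk}\ge-\eta$ for all $k$. If there is none, output an arbitrary class.

Let class $i$ have mean $\mu_i$ and covariance $\Sigma_i$. Put $z_i(x)=\Sigma_i^{-1/2}(x-\mu_i)$.

LEMMA 7. Let $0<\delta\le1$, and let $\hat z_i=z_i(x)+\delta G_i$, where the $G_i$ are independent standard Gaussian vectors. There are estimates $T_{ij}=-T_{ji}$, each a function of $\hat z_i$ and $\hat z_j$, whose errors $Y_{ij}=T_{ij}-\ell_{ij}(x)$ satisfy
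$$\int\sqrt{f_if_j}\;E\exp(\tau Y_{ij})\,dx\le1\qquad\text{for }|\tau|\le\frac1{12\delta}.$$

PROOF. By the singular value decomposition, we may rotate $z_i$ and $z_j$ so that each coordinate of one is an increasing affine function of the same coordinate of the other. Name each pair of corresponding coordinates $u$ and $su+m$, in the order that makes $0<s\le1$.

The $d$ variables $u$ are independent under both classes. The two densities of each are $\varphi(u)$ and $s\varphi(su+m)$, in some order. Hence $\ell_{ij}$ is $\log(p_i/p_j)$ plus a sum of $d$ terms $\pm h(u)$, where
$$h(u)=\tfrac12\big[(su+m)^2-u^2\big]-\log s .$$

The rotated observations provide $\hat u=u+\delta G$, with independent standard normal noises. Put $\alpha=1-s^2$, and estimate $h(u)$ by $h(\hat u)+\alpha\delta^2/2$. The error in this coordinate is
$$Y=\delta Gh'(u)-\alpha\delta^2(G^2-1)/2 .$$
We have $E\exp(b(G^2-1))\le\exp(2b^2)$ for $|b|\le1/4$. With the Cauchy–Schwarz inequality, this gives
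$$E\exp(\pm\tau Y)\le\exp\big((h'(u)^2+\alpha^2)/144\big).$$

The geometric mean of the two densities of $u$ is $\kappa$ times a normal density with mean $-sm/(1+s^2)$ and variance $2/(1+s^2)$, where
$$\kappa=\sqrt{\frac{2s}{1+s^2}}\,\exp\Big(-\frac{m^2}{4(1+s^2)}\Big)\le\exp\Big(-\frac{\alpha^2}{16}-\frac{m^2}8\Big).$$
Under that normal density, $h'(u)=sm-\alpha u$ has mean $2sm/(1+s^2)$ and variance at most $2\alpha^2$. So $h'(u)^2\le2m^2+4\alpha^2W^2$, with $W$ standard normal. The mean of $\exp((h'(u)^2+\alpha^2)/144)$ is therefore at most $\exp(m^2/72+\alpha^2/16)$, which is at most $1/\kappa$.

The integral in the lemma is a product of $d$ factors, and we have shown that each is at most 1.

THEOREM 3. For all $d\ge1$,
$$\Lambda_{\rm g}(d,K,\varepsilon)\le CKd\,\frac{\log(K/\varepsilon)\sqrt{\log(d/\varepsilon)}}{\varepsilon}.$$
For $d\ge2$ and $\varepsilon$ below an absolute constant, $\Lambda_{\rm g}(d,K,\varepsilon)\ge cKd$.

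PROOF. Put
$$\eta=\varepsilon/12,\qquad \rho^2=2\log(2d/\eta),\qquad \tau=1+\eta^{-1}\log(K/\eta),\qquad\delta=1/(12\tau).$$

We produce the observations of Lemma 7 by a known randomized quantizer (Reference 13). Let $R$ be $\delta$ times the norm of a standard Gaussian vector in $R^3$. Take a grid on the line with spacing $2R$ and a uniform offset, and round each number to the midpoint of its interval. Given $R$, the rounding error of any fixed number is uniform on $[-R,R]$. Unconditionally it is normal with variance $\delta^2$. The expected number of grid points in $[-\rho,\rho]$ is at most $\rho/\delta$.

Use an independent grid for each coordinate of each $z_i$. Keep the thresholds in $[-\rho,\rho]$, together with $\pm\rho$. The resulting hyperplanes reveal whether $x$ lies in the box $Z_i=\{\|z_i\|_\infty\le\rho\}$. If it does, they reveal $\hat z_i$. Their expected number is at most $Kd(\rho/\delta+2)$.

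Apply the decision rule to the classes $i$ with $x\in Z_i$. Let $i$ be the Bayes class of $x$. There are four cases.

1. If $x\notin Z_i$, the regret is at most $g_i$. These points contribute at most $2de^{-\rho^2/2}=\eta$.
2. If the output $j$ has $\ell_{ij}\le2\eta$, the regret is at most $2\eta g_i$. These points contribute at most $2\eta$.
3. If $x\in Z_i$ and no class passes the test, then $T_{ij}<-\eta$ for some $j$. Thus $|Y_{ij}|>\ell_{ij}+\eta$.
4. If $x\in Z_i$ and the output $j$ passes with $\ell_{ij}>2\eta$, then $T_{ij}\le\eta$. Thus $|Y_{ij}|\ge\ell_{ij}-\eta$.

In Cases 3 and 4 we have $|Y_{ij}|>\eta$ and $|Y_{ij}|\ge\ell_{ij}/2$. The regret is then at most
$$g_i=\sqrt{g_ig_j}\,e^{\ell_{ij}/2}\le\sqrt{g_ig_j}\;e^{-\eta(\tau-1)}e^{\tau|Y_{ij}|}.$$
By Lemma 7, the expected contribution of these cases is at most
$$2e^{-\eta(\tau-1)}\sum_{i<j}\sqrt{p_ip_j}\le Ke^{-\eta(\tau-1)}=\eta .$$

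The expected integrated regret is at most $4\eta$. By Markov's inequality, some choice of grids has both the integrated regret and the number of hyperplanes at most three times their expectations. This proves the upper bound.

For the lower bound, put $m=\lfloor d/2\rfloor$. Take equally likely classes $N(0,I_m)$ and $N(0,(1+m^{-1/2})I_m)$. Their total variation distance is positive for each $m$. By the central limit theorem for $|x|^2$, it is bounded below by an absolute constant.

A layer of $\lambda$ hyperplanes sees only a projection of dimension at most $\lambda$. The projected classes have relative entropy at most $\lambda/(4m)$. By Pinsker's inequality, their total variation distance is at most $\sqrt{\lambda/(8m)}$. Hence $\mathrm{Exc}(\mathcal H)\ge c$ when $|\mathcal H|\le cm$. Now apply Lemma 6.

With a common covariance matrix, every $\ell_{ij}$ is affine and $K(K-1)/2$ hyperplanes give the Bayes rule exactly. For fixed $\varepsilon$ and large $K$, far fewer suffice in every dimension.

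THEOREM 4. For all $d\ge1$,
$$K/5\le\Lambda_{\rm cov}(d,K,\varepsilon)\le CK\log^4(K/\varepsilon)/\varepsilon .$$

PROOF. For the lower bound, use equal priors and place the means on a line, so far apart that the Bayes error is at most $1/20$. For each noise vector $z$, the $K$ points $\mu_i+z$ are collinear. They lie in at most $|\mathcal H|+1$ cells, so at most that many are classified correctly. Hence $|\mathcal H|+1\ge0.7K$, which gives the bound.

For the upper bound, assume that the covariance is $I$. We may also assume that the means are distinct, since among classes with one mean we need keep only the most probable.

By the spanner theorem of Althöfer et al. (Reference 14), there is a graph on the means with $O(K)$ edges in which any two means at distance $D$ are joined by a path of length at most $\sigma D$. Here $\sigma=2\lceil\log_2K\rceil+1$. Put
$$\eta=\varepsilon/6,\qquad\rho^2=2\log(4K^2/\varepsilon),\qquad\delta=\eta/(84\sigma^2\rho^2).$$

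For an edge $ab$ of length $w$, we have $\log(f_a/f_b)=wy$, where $y$ is the signed distance from $x$ to the bisector of $\mu_a$ and $\mu_b$. Compare $y/(1+w)$ with the thresholds $\pm((1+\delta)^l-1)$, $l=0,1,\dots$, stopping at the first one beyond $K/\delta$. This takes $O(\delta^{-1}\log(K/\delta))$ hyperplanes per edge, which gives the stated total.

Let $\hat y$ be the midpoint of the interval found for $y$, or zero if that interval is unbounded. In both cases,
$$w|\hat y-y|\le\delta w(1+w+|y|)+\delta y^2/K .$$
Define $T_{ik}$ as $\log(p_i/p_k)$ plus the signed sum of the estimates $w\hat y$ along a fixed shortest path from $i$ to $k$. Apply the decision rule to all classes.

Let $i$ be the Bayes class of $x$. Points for which $p_i<\varepsilon/(4K)$ contribute regret at most $\varepsilon/4$ in total. So do the points for which $x-\mu_i$ has a component larger than $\rho$ in absolute value along some line joining two means.

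Consider any other $x$ and any $k$, and put $D=|\mu_i-\mu_k|$. The path has at most $K$ edges, and on each of them $w\le\sigma D$ and $|y|\le\sigma D+\rho$. Thus
$$|T_{ik}-\ell_{ik}|\le3\delta(\sigma D+\rho)^2 .$$
Moreover,
$$\ell_{ik}\ge-\rho^2/2+D^2/2-D\rho\ge D^2/4-3\rho^2/2 .$$
Since $\ell_{ik}\ge0$, these inequalities give
$$|T_{ik}-\ell_{ik}|\le42\,\delta\sigma^2\rho^2(1+\ell_{ik})=\tfrac\eta2(1+\ell_{ik}).$$

Hence $i$ passes the test, and every class $j$ that passes has $\ell_{ij}\le3\eta$. These points contribute regret at most $3\eta=\varepsilon/2$.

## CONVEX SETS

In fixed dimension $d$, a polytope approximating a ball to relative volume $\varepsilon$ needs on the order of $\varepsilon^{-(d-1)/2}$ facets (Reference 15). If arbitrary Boolean combinations of half-spaces are allowed, the exponent no longer grows with $d$.

THEOREM 5. Every convex body $Q\subset R^d$ satisfies $|A\triangle Q|\le\varepsilon|Q|$ for some union $A$ of cells of at most $Cd^2/\varepsilon$ hyperplanes. For $d\ge3$ and $\varepsilon$ below an absolute constant, some convex bodies require at least $cd^2/(\varepsilon\sqrt{L(d,\varepsilon)})$ hyperplanes.

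PROOF. Apply Lemma 2 to the uniform density $f$ on $Q$, and let $A=\{\bar f\ge1/(2|Q|)\}$. Then $|A\triangle Q|\le2|Q|\int|f-\bar f|$, which gives the upper bound.

For the lower bound, take the body of Lemma 5 with $D=d$, and multiply it by $[0,1]^{d-m}$. Apply that lemma in each slice parallel to $R^m$.

The restriction $d\ge3$ is needed, since inscribed polygons approximate every plane convex body with $O(\varepsilon^{-1/2})$ lines.

Our last result returns to the disjoint convex classes of Reference 1. In high dimension they can require a constant fraction of the $K(K-1)/2$ pairwise hyperplanes, even when a small constant error is allowed. Thus no dimension-free bound like Theorem 4 holds for log-concave classes, even if they are pairwise linearly separable.

THEOREM 6. Let $K\ge20$ and $d\ge K(K+1)/2$. There are $K$ log-concave classes in $R^d$, carried by disjoint convex sets, such that $\mathrm{Exc}(\mathcal H)\ge c$ whenever $|\mathcal H|\le K(K-1)/8$.

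PROOF. Let $\mu$ be the law of $(u,z)$, where $u$ is uniform on $[0,K]^K$ and $z$ is an independent standard Gaussian vector in $R^{d-K}$. Give a separate coordinate $z_{ij}$ of $z$ to each pair $i<j$, and put $z_{ji}=-z_{ij}$.

Say that $i$ *beats* $j$ if $u_i-u_j+z_{ij}>0$. Let $C_i$ be the set on which $i$ beats every other index. These sets are convex and disjoint, and they have equal measure. Let class $i$ be $\mu$ conditioned on $C_i$, with prior $1/K$. The Bayes error is zero. The error of a classifier is at least the $\mu$-measure of the points of $\bigcup C_i$ that it misclassifies.

Let $P$ be the orthogonal projection onto the span of the $z$-parts of the normals of $\mathcal H$. The classifier depends only on $(u,Pz)$. Since $P$ has trace at most $K(K-1)/8$, at least half of the pairs satisfy $\mathrm{Var}(z_{ij}\mid Pz)\ge1/2$. Fix such a pair.

Let $U_{ij}$ be the event that $u_i,u_j\ge K-1$ and that all other $u_k$ are at most $K-10$. It has probability at least $4^{-10}K^{-2}$. Condition on this event.

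The probability that some other index beats $i$ or $j$ is at most $4\int_9^\infty\Phi(-s)\,ds<10^{-6}$. If none does, the class is $i$ or $j$ according to the sign of $u_i-u_j+z_{ij}$.

With probability at least $1/2$ we have $|E(z_{ij}\mid Pz)|\le1$. In that case, given $(u,Pz)$, each sign has probability at least $\Phi(-2\sqrt2)>0.002$. So the classifier errs with conditional probability at least $10^{-3}-10^{-6}$.

The events $U_{ij}$ are disjoint. Summing over at least $K(K-1)/4$ pairs proves the theorem.

## SUMMARY

For small fixed $\varepsilon$, and apart from logarithmic factors, the worst case first layer has size $K$ for Gaussian classes with a common covariance, $Kd$ for general Gaussian classes ($d\ge2$), and $Kd^2$ for log-concave classes ($d\ge3$). In the last case the dependence on $\varepsilon$ is also determined, to within the factor $\sqrt{L(d,\varepsilon)}$.

The lower bounds hold for layered threshold networks of any depth and any later widths, however they are trained. The upper bounds count only the first layer. The later layers in our constructions may be exponentially large, and we make no claim about their optimal size.

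Two gaps remain. We have not removed the factor $\sqrt{L(d,\varepsilon)}$ between the bounds of Theorems 2 and 5. We have also not determined the dependence on $\varepsilon$ for Gaussian classes.

## Appendix

## RANDOM POLYTOPE LEMMA

We prove Lemma 4. Adding hyperplanes cannot increase $\xi$, so we take $|\mathcal H|=\lambda$. By choosing $C_0$ large, we may assume that $k$ exceeds any required absolute constant. Put
$$t=\frac{m}{\lambda\sqrt k},\qquad\text{so that}\qquad mt\le\frac1{15}.$$
The goal is a body $Q$ with $\xi(\mathcal H,Q)\ge c\,mt$ for all $\mathcal H$.

The argument has two parts. A fixed arrangement has too few cells to locate a typical point to within $ct$ per coordinate, so it errs on a random body. The body then has so many independent facets that no arrangement can adapt to them.

**Step 1. The random body.** Let $B$ be the unit ball of $R^k$, and let $\theta$ be a uniform unit vector. Put $q=P(\theta_1>1/2)$. The standard bound for spherical caps gives $q\le e^{-k/8}$.

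The density $\psi(s)$ of $\theta_1$ is proportional to $(1-s^2)^{(k-3)/2}$. Its logarithmic derivative is at most $-k/2$ on $[1/2,1)$, and at least $-k$ on $[1/2,3/5]$. Hence
$$\psi(s)\ge\tfrac12kq\,e^{-k(s-1/2)}\qquad\text{for }1/2\le s\le3/5.\tag{A.1}$$

Let $b$ be uniform on $[1/2,\,1/2+1/k]$ and independent of $\theta$. Let $S=\{y:\theta\cdot y\le b\}$. Every $y\in B$ has $P(y\notin S)\le q$, and every such half-space has $|B-S|\le q|B|$.

Put $M=\lfloor1/(2q)\rfloor$, so that $1/4\le Mq\le1/2$. Take independent copies $S_{jl}$ of $S$, and define
$$P_j=B\cap S_{j1}\cap\dots\cap S_{jM},\qquad Q=P_1\times\dots\times P_n .$$
We always have $P_j\supset B/2$ and $|P_j|\ge|B|/2$.

Write points of $\Omega=B^n$ in blocks, $x=(x_1,\dots,x_n)$. The function $w(x)=P(x\in Q)$ is a product of $n$ functions of single blocks, each with values in $[1/2,1]$. Let $\nu$ be the probability measure on $\Omega$ with density $w/E|Q|$. Since $B$ contains a cube of side $2/\sqrt k$, we have $E|Q|\ge k^{-m/2}$. Thus $\nu$ has density at most $k^{m/2}$.

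**Step 2. A typical cell is wide in many blocks.** Fix $\mathcal H$. Partition $\Omega$ into *pieces*. Two points belong to the same piece if

- they lie in the same cell of $\mathcal H$,
- they lie in the same cube of the grid $t\mathbb Z^m$, and
- for every $j$, the norms of their $j$th blocks lie in the same interval of $t\mathbb Z$.

To count the pieces, group the grid cubes into coarse cubes of side $t\lceil\lambda/m\rceil$. This side lies between $1/\sqrt k$ and $2/\sqrt k$. In one block, the coarse cubes meeting $B$ lie in $3B$. Since $|B|\le(2\pi e/k)^{k/2}$, at most $13^m$ coarse cubes meet $\Omega$.

Each coarse cube is cut by at most $\lambda$ grid hyperplanes and by the $\lambda$ members of $\mathcal H$. By Fact 1 it has at most $(2e\lambda/m)^m$ parts. The norm conditions divide each part into at most $(\sqrt k+2)^n\le2^m$ pieces. The number of pieces is therefore at most
$$(150\lambda/m)^m=\big(150/(t\sqrt k)\big)^m .$$
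It follows that the pieces of volume less than $(t/600)^m$ have total $\nu$-measure at most $4^{-m}\le1/4$.

Draw $x$ from $\nu$, and draw $x'$ uniformly from the piece containing $x$. Put $a=10^{-9}$. Call block $j$ *moved* if $|x'_j-x_j|\ge at\sqrt k$.

A ball of radius $at\sqrt k$ in $R^k$ has volume at most $(5at)^k$. For given $x$, the points $x'$ in its grid cube that have at least $n/2$ unmoved blocks thus fill a volume of at most
$$2^n(5a)^{m/2}t^m\le(t/2400)^m .$$
This is at most a quarter of any piece of volume at least $(t/600)^m$. Hence, with probability at least $1/2$, more than $n/2$ blocks are moved.

Call block $j$ *outer* if $|x_j|\ge1-4/k$. Under $\nu$ each block has density at most $2/|B|$, so it fails to be outer with probability at most $2e^{-4}<1/16$. By Markov's inequality, more than $n/4$ blocks fail with probability at most $1/4$.

Let $N(x,x')$ be the number of blocks that are both moved and outer. We conclude that
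$$E\,N(x,x')\ge n/16.\tag{A.2}$$

**Step 3. One half-space.** Let $y$ and $y'$ be corresponding blocks of two points in one piece, and put $\Delta=y'-y$. Then $|\Delta|\le t\sqrt k$ and $\big||y'|-|y|\big|\le t$.

Suppose $|y|\ge1/2$. Let $\Delta_\parallel=\Delta\cdot y/|y|$, and let $\Delta_\perp$ be the part of $\Delta$ orthogonal to $y$. From $|y'|^2-|y|^2=2|y|\Delta_\parallel+|\Delta|^2$ and $tk\le1$, we get $|\Delta_\parallel|\le3t$. Conditional on $s=\theta\cdot y/|y|$,
$$\theta\cdot\Delta=s\Delta_\parallel+\sqrt{1-s^2}\,|\Delta_\perp|\,\omega,\tag{A.3}$$
where $\omega$ is one coordinate of a uniform unit vector in $R^{k-1}$. In particular, $E(|\theta\cdot\Delta|\mid s)\le5t$.

The half-space $S$ can exclude $y$ only if $s>1/2$, and $b$ has density $k$. Therefore
$$P(y\notin S,\ y'\in S)\le5kqt.\tag{A.4}$$
If $|y|<1/2$, the left side is zero. By symmetry, (A.4) also holds with $y$ and $y'$ interchanged.

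Call $S$ *critical* if it contains exactly one of $y,y'$, while $(1+1/m)S$ contains both. We claim that, for a block that is moved and outer,
$$P(S\text{ is critical})\ge c\,kqt.\tag{A.5}$$

First require that
$$\tfrac12+\tfrac1{3k}\le\theta\cdot y\le\tfrac12+\tfrac2{3k}.$$
This confines $s$ to a subinterval of $[1/2,\,1/2+3/k]$ of length at least $1/(3k)$. By (A.1), its probability is at least $cq$.

Next require that $1\le\sqrt k\,|\omega|\le2$, and that the two terms of (A.3) do not have opposite signs. For large $k$ this has conditional probability at least $c$. Also for large $k$,
$$|\Delta_\perp|^2\ge a^2t^2k-9t^2\ge a^2t^2k/2 .$$
Hence
$$at/2\le|\theta\cdot\Delta|\le5t\le1/(3m).$$

Both $\theta\cdot y$ and $\theta\cdot y'$ now lie in the range of $b$. So $b$ falls between them with probability at least $kat/2$. When it does, $(1+1/m)b\ge b+1/(2m)$ exceeds both. This proves (A.5).

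**Step 4. The mean error.** Let $x$ and $x'$ lie in one piece. By (A.4) and independence,
$$P(x,x'\in Q)\ge w(x)(1-10kqt)^{nM}\ge w(x)(1-5mt)\ge w(x)/2 .$$

Let $F(x,x')$ be the event that both points lie in $Q^+$ and exactly one lies in $Q$. It occurs whenever one $S_{jl}$ is critical for $(x_j,x'_j)$ and every other half-space contains the relevant blocks of both points. These $nM$ events are disjoint. By (A.5),
$$P(F(x,x'))\ge N(x,x')\,M\,c\,kqt\,w(x)/2\ge c\,kt\,N(x,x')\,w(x).$$

If $F(x,x')$ occurs, then for every union $A$ of cells, one of the two points lies in $(A\triangle Q)\cap Q^+$. On pairs of points in a common piece, consider the measure $dx\,dx'/|\text{piece}|$. Both of its marginals are Lebesgue measure on $\Omega$. Writing $\xi=\xi(\mathcal H,Q)$, we obtain
$$2\,\xi\,|Q|\ge\iint 1_{F(x,x')}\,\frac{dx\,dx'}{|\text{piece}|}.$$
Taking expectations and using (A.2) gives
$$E(\xi|Q|)\ge c\,mt\,E|Q|.\tag{A.6}$$

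**Step 5. Concentration.** Changing one half-space changes $Q$ by a set of volume at most $4q|Q|$, and $Q^+$ by a set of volume at most $4eq|Q|$. Since $0\le\xi\le1$, it changes $\xi$ by at most $20q$. By Fact 4, $\mathrm{Var}\,\xi\le200nq$. Furthermore,
$$\frac{(mt)^2}{nq}=\frac{m^3}{\lambda^2q}\ge\lambda^{C_0/8-2},\tag{A.7}$$
which is as large as we please. In particular, $nq$ is small.

By Fact 4 again, $|P_j|/|B|$ has variance at most $q/2$, and its mean is at least $1/2$. The blocks are independent, so
$$E|Q|^2\le(1+2q)^n(E|Q|)^2\le2(E|Q|)^2 .$$
With (A.6) and the Cauchy–Schwarz inequality, this gives $E\xi^2\ge c(mt)^2$. The variance of $\xi$ is negligible in comparison, by (A.7). Hence $E\xi\ge c_1mt$ for an absolute constant $c_1>0$. The tail bound of Fact 4 now yields
$$P\big(\xi(\mathcal H,Q)\le c_1mt/2\big)\le\exp\big(-c\,\lambda^{C_0/8-2}\big).\tag{A.8}$$

**Step 6. All arrangements.** The body $Q^+$ lies in the ball of radius $2\sqrt m$ and contains the ball of radius $1/2$. Its width is at least 1 in every direction. Erecting two cones on a hyperplane section shows that the section has $(m-1)$-volume at most $m|Q^+|$. Thus a slab of width $2\eta$ meets $Q^+$ in volume at most $6m\eta|Q|$.

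We need consider only hyperplanes $v\cdot x=b$ with $|v|=1$ and $|b|\le2\sqrt m$. Put $\eta=c_1t/(24\lambda)$, which is at least $c/\lambda^2$. There is a fixed set of at most $(C\sqrt m/\eta)^{m+1}$ hyperplanes that approximates each function $v\cdot x-b$ to within $\eta$ on the larger ball.

Replacing the members of $\mathcal H$ by their approximations changes the sign pattern, within $Q^+$, only inside $\lambda$ slabs of width $2\eta$. So it changes $\xi$ by at most $6m\lambda\eta=c_1mt/4$.

Since $m\le\lambda$, there are at most $\exp(C\lambda^3)$ approximating arrangements. For large $C_0$, (A.8) and the union bound give a body $Q$ with $\xi>c_1mt/2$ for all of them. This $Q$ satisfies
$$\xi(\mathcal H,Q)\ge\frac{c_1mt}4=\frac{c_1m^2}{4\lambda\sqrt k}$$
for every $\mathcal H$. Lemma 4 follows.
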